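# Learning Distributions with Cops Who Read the Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network of low treewidth can be learned by simulating a cops-and-a-robber game. The cops in that game block variables without looking at their values, and they never need to retreat. We ask what happens when a cop reads the value of the variable it lands on. Retreating then becomes essential. Forbidding it can raise the number of cops from two to $\Omega(n)$, and for positive distributions from a constant to a number that is unbounded but always $n^{o(1)}$. Nevertheless, every distribution on which a fixed number of retreating cops win can be learned in polynomial time from independence and probability queries, without faithfulness. The learned model supports exact maximization and approximate marginalization, although exact marginalization is #P-hard. From samples alone, the probabilities of typical assignments can be estimated by a linear program, with no search for a structure.

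**Keywords:** Structure learning; Context-specific independence; Treewidth; Graph searching.

## 1. Introduction

Talvitie and Parviainen (2020) learn a Bayesian network of treewidth $k$ by letting $k+1$ cops chase a robber. The cops occupy a conditioning set, and independence tests reveal where the robber can still move. The algorithm relies on a theorem of Seymour and Thomas (1993): cops who can win at all can win without giving any territory back.

A test on discrete data examines each joint value of the conditioning set separately, but the game uses only independencies that hold for all these values. In this paper, we let the cops read the values and use the independencies that hold for the values they see. Let $c(P)$ be the number of such cops needed on a distribution $P$ over $n$ variables, and let $m(P)$ be the number needed if they may not retreat. Both are at most the treewidth plus one, and both can be much smaller. We study two questions. Is it still true that $c(P)=m(P)$? If not, is a small value of $c(P)$ enough for learning?

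The answer to the first question is no. There is a distribution with $c(P)\le 2$ that is far from every distribution $P'$ with $m(P')\le n/4$, and hence from every Bayesian network of treewidth at most $n/4-1$ (Theorem 10). For positive distributions with bounded $c(P)$, the number $m(P)$ can be $\Omega(\sqrt{\log n})$ and is at most $2^{O(\sqrt{\log n})}$ (Theorems 13 and 17).

The answer to the second question is yes. Our main result (Theorem 6) learns an exact representation of any distribution with $c(P)\le k$ in time $n^{O(k)}$ for variables with boundedly many values. It conditions on at most $3k+1$ variables. With samples in place of oracles, $n^{O(k)}$ time suffices to estimate $P(x)$ with small relative error for all $x$ outside a set of small probability (Theorem 8). Neither result assumes faithfulness, positivity or any bound on the strength of the dependencies.

### 1.1 Related Work

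Distributions of bounded treewidth are PAC-learnable (Narasimhan and Bilmes, 2004; Chechetka and Guestrin, 2007). Recent work on constraint-based learning bounds the number and size of the tests by other graph parameters (Korhonen et al., 2024; Franquesa Monés et al., 2026), and does not use the values of the conditioning variables.

Context-specific independence (Boutilier et al., 1996) underlies several tractable models of high treewidth, such as cutset networks (Rahman et al., 2014). The closest learning result is due to Gogate et al. (2010). They recursively branch on a feature and split the remaining variables into independent parts, with guarantees for features of bounded length and dependencies of bounded strength. These models divide the assignments into disjoint cases and allow exact marginalization. Retreating cops yield overlapping cases. Their class has no polynomial-size representation with efficient exact marginalization unless #P has polynomial-size circuits (Section 3.2). For one of our examples, the uniform distribution on the solutions of a DNF formula, De et al. (2015) learn a sampler from data, which Theorem 8 does not provide.

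Dreier et al. (2022) study a game on CNF formulas in which an adversary chooses both values and components, but assignments are never withdrawn. To our knowledge, the game below has not been studied. We credit borrowed proof techniques where we use them.

## 2. Preliminaries

### 2.1 Contexts and Blocks

Let $P$ be a distribution on a set $N$ of $n$ variables, each with at most $r$ values. It is *positive* if every full assignment has positive probability. A *context* $\sigma$ is a partial assignment with $P(\sigma)>0$. Its *size* $|\sigma|$ is the size of its domain $\operatorname{dom}\sigma$. We write $x_C$ for the restriction of an assignment $x$ to the variables in $C$, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$.

A set $D\subseteq N\setminus\operatorname{dom}\sigma$ is *detached* in $\sigma$ if, under $P(\cdot\mid\sigma)$, it is independent of the other unassigned variables taken together. Detached sets are closed under complements and intersections. The minimal nonempty ones are the *blocks* of $\sigma$. They partition the unassigned variables and are mutually independent given $\sigma$.

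**Lemma 1** *Let $\sigma\subseteq\tau$ be contexts, let $D$ be detached in $\sigma$, and let $\tau'$ be the restriction of $\tau$ to $\operatorname{dom}\sigma\cup D$. Then $D\setminus\operatorname{dom}\tau$ is detached in both $\tau$ and $\tau'$, and it has the same distribution given either. In particular, every block of $\tau$ lies in a block of $\sigma$, and $\tau$ and $\tau'$ have the same blocks inside $D$.*

**Proof** The distribution $P(\cdot\mid\sigma)$ is the product of a factor on $D$ and a factor on the other variables. Fixing further variables conditions each factor on its own variables only. ■

### 2.2 The Game

**Definition 2 (The game with values)** *The robber secretly chooses a full assignment $x$ with $P(x)>0$. A position consists of the set $C$ of occupied variables and a block $R$ of $x_C$, the robber's territory, which the cops can see. Initially $C=\emptyset$ and the robber chooses $R$. The cops have two kinds of moves.*

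- *A cop lands on $v\notin C$ and reads $x_v$. The robber chooses a block of $x_{C\cup\{v\}}$ inside $R$. If there is none, he is caught.*
- *A cop leaves $v\in C$. The territory becomes the block of $x_{C\setminus\{v\}}$ that contains $R$. The move is a retreat if the territory grows.*

*The least number of cops with a winning strategy is $c(P)$. The least number with a winning strategy that never retreats is $m(P)$.*

Suppose that $P$ factorizes according to a DAG whose moral graph $H$ has treewidth $w$. Each component of $H[N\setminus C]$ is detached in $x_C$, so the cops can follow the monotone strategy of Seymour and Thomas on $H$. By Lemma 1 they never retreat. Thus $c(P)\le m(P)\le w+1$. Similarly, a decision tree of depth $d$ with such networks at its leaves has $m(P)\le d+w+1$.

The cops remember what they have read, so retreating cops may begin by reading all of $x$. This gives two further examples.

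- If $P$ is uniform on the solutions of a DNF formula whose terms have at most $k$ literals, then $c(P)\le k+1$. Once the cops occupy a satisfied term, all blocks are singletons.
- If every variable of a network of treewidth $w$ is replaced by its one-hot encoding, then $c(P)\le w+2$. In place of each original variable, the cops occupy its indicator with value 1. The other indicators become singleton blocks, where one extra cop catches the robber.

We use winning strategies only through the following standard consequence.

**Lemma 3** *Let $c(P)\le k$ and $P(x)>0$. For every $X\subseteq N$ there is a set $S$ of at most $k$ variables such that no block of $x_S$ contains more than half of $X$.*

**Proof** Otherwise, $x_S$ has a unique block containing more than half of $X$ whenever $|S|\le k$. By Lemma 1, the block for $S\cup\{v\}$ lies inside the block for $S$. The robber chooses $x$ and stays in these blocks forever. ■

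## 3. Algorithm

We are given a bound $k\ge c(P)$, and we write $K=3k+1$. Section 3.1 builds a circuit for $P$ from oracle queries, and Section 3.2 uses it for inference. Section 3.3 turns to samples.

### 3.1 Learning the Circuit

We use two oracles, both only for $|\sigma|\le K$. The first returns $P(\sigma)$. The second, INDTEST$(A,\sigma,B)$, tells whether the disjoint sets of variables $A$ and $B$ are independent given the context $\sigma$. Lemma 9 will show that positive distributions do not require the second oracle.

A *state* is a pair $(\sigma,R)$ where $|\sigma|\le 2k$ and $R$ is a block of $\sigma$. An *advance* from this state is a context $\tau\supseteq\sigma$ with $|\tau|\le K$ such that

1. $\tau$ assigns at least one variable of $R$, and
2. every block $R'\subseteq R$ of $\tau$ is also a block of some $\sigma'\subseteq\tau$ with $|\sigma'|\le 2k$.

We fix one $\sigma'$ for each such $R'$ and call the states $(\sigma',R')$ the *children* of the advance. An advance may assign variables outside $R$. The next lemma adapts the balanced separator argument that Adler et al. (2007) use for hypertree width, where guards play a similar role.

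**Lemma 4** *If $P(x)>0$ and $(x_C,R)$ is a state, then some restriction $x_T$ is an advance from it.*

**Proof** Choose $v\in R$ and apply Lemma 3 to $X=C\cup\{v\}$ to obtain $S$. Let $T=X\cup S$, so that $|T|\le K$. A block $R'$ of $x_T$ lies in a block $D$ of $x_S$, and $|X\cap D|\le k$ because $|X|\le 2k+1$. By Lemma 1, $R'$ is a block of $x_{S\cup(X\cap D)}$, which has size at most $2k$. ■

Different assignments need different advances, and the right one may depend on all of $x$. We therefore keep every advance and combine them with a maximum. For an assignment $z$ to $R$, define

$$
Q_{\sigma,R}(z)=\max_{\tau}\ \mathbf 1[\tau_R\subseteq z]\;P(\tau_R\mid\sigma)\prod_{(\sigma',R')}Q_{\sigma',R'}(z_{R'}).\tag{1}
$$

Here $\tau$ ranges over the advances from $(\sigma,R)$, and the product is over the children of $\tau$. Algorithm 1 constructs the resulting circuit.

**Algorithm 1**

```
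function LEARN(k)
    for each context σ with |σ| ≤ 3k+1
        store P(σ) and BLOCKS(σ)
    for each state (σ, R), in increasing order of |R|
        list its advances and create the gate Q[σ, R] by (1)
    return the product Q of the gates Q[∅, R] over R ∈ BLOCKS(∅)

function BLOCKS(σ)
    ▷ Π holds the blocks of the marginal of P(· | σ) on U
    Π ← ∅, U ← ∅
    for v ∈ N \ dom σ
        U ← U ∪ {v}
        F ← {B ∈ Π : INDTEST(B, σ, U \ B) = false}
        in Π, replace the members of F by their union with {v}
    return Π
```

To see that BLOCKS is correct, consider the addition of $v$. A new block that does not contain $v$ was already detached and has the same distribution as before, so it is an old block. Conversely, an old block that is still detached remains a block. All other variables belong to the block of $v$.

**Lemma 5** *For every state $(\sigma,R)$ and every $z$, we have $Q_{\sigma,R}(z)=P(z\mid\sigma)$, and every nonzero term of (1) has this value. Consequently, $Q=P$.*

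**Proof** We use induction on $|R|$. Let $\tau$ be an advance with $\tau_R\subseteq z$, and let $z'$ be the rest of $z$. Then

$$
\begin{aligned}
P(z\mid\sigma)&=P(\tau_R\mid\sigma)\,P(z'\mid\sigma\cup\tau_R)
=P(\tau_R\mid\sigma)\,P(z'\mid\tau)\\
&=P(\tau_R\mid\sigma)\prod_{(\sigma',R')}P(z_{R'}\mid\sigma').
\end{aligned}
$$

The second equality is Lemma 1 for $R$. The third uses the independence of the blocks of $\tau$ and Lemma 1 for each $R'$. Thus each term of (1) is either $0$ or $P(z\mid\sigma)$. If $P(z\mid\sigma)>0$, extend $\sigma\cup z$ to an assignment $x$ with $P(x)>0$. Lemma 4 then gives an advance that agrees with $z$. ■

### 3.2 Inference

The factors of each product in the circuit have disjoint sets of variables. Given a partial assignment $e$ as evidence, we can therefore compute $\max_{x\supseteq e}P(x)$ in one pass: replace each indicator by $0$ if it contradicts $e$ and by $1$ otherwise. Tracing back the maximizing advances gives a most probable completion of $e$.

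Replacing maxima by sums does not give $P(e)$, because advances overlap. Instead, we reduce to a counting problem. A *DNNF* is a circuit of AND and OR gates over Boolean literals in which the inputs of each AND gate have disjoint sets of variables. Meel and de Colnet (2026, Theorem 2) show that the number of satisfying assignments of a DNNF $\varphi$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in $|\varphi|$, $1/\varepsilon$ and $\log(1/\delta)$.

Suppose that the weights $P(\tau_R\mid\sigma)$ are rational. Let $\eta=\varepsilon/n$, and give an advance of weight $w$ the integer cost $\lceil-(\ln w)/\eta\rceil$. A *derivation* of $x$ selects an advance that agrees with $x$ on $R$ at each state $(\sigma,R)$ reached from the output. It uses at most $n$ advances, and by Lemma 5 their weights multiply to $P(x)$. Hence the least total cost $j(x)$ of a derivation satisfies

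$$
e^{-\varepsilon}P(x)\le e^{-\eta j(x)}\le P(x).
$$

All derivations have cost at most some $J$ that is polynomial in $1/\varepsilon$ and the bit size of the circuit.

Make all products binary. For each gate $g$ and each $j\le J$, create a Boolean gate $g_j$ stating that $g$ has a derivation of cost at most $j$. A maximum becomes an OR, and a product $g'g''$ becomes $\bigvee_{i\le j}(g'_i\wedge g''_{j-i})$. A weight becomes a Boolean constant. An indicator becomes false if it contradicts $e$, and otherwise a conjunction of literals in a binary encoding of the values.

The result is a DNNF, so we can approximate each number $n_j=|\{x\supseteq e: P(x)>0,\ j(x)\le j\}|$. Finally,

$$
\sum_{x\supseteq e,\ P(x)>0}e^{-\eta j(x)}=(1-e^{-\eta})\sum_{j=0}^{J-1}e^{-\eta j}n_j+e^{-\eta J}n_J .
$$

The coefficients are nonnegative, so this approximates $P(e)$ within a factor $1\pm O(\varepsilon)$. There are at most $(rn+1)^K$ partial assignments of size at most $K$, which gives our main result.

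**Theorem 6** *If $c(P)\le k$, a circuit that computes $P$ exactly can be learned with $(rn)^{O(k)}$ arithmetic operations. The algorithm makes at most $n^2(rn+1)^{3k+1}$ independence tests and $(rn+1)^{3k+1}$ probability queries, each fixing at most $3k+1$ variables. Given the circuit and any evidence $e$, a most probable completion of $e$ can be found in polynomial time. For rational weights, $P(e)$ has a fully polynomial randomized approximation scheme.*

Approximation is unavoidable in the last statement. Let $P$ be uniform on the solutions of $\bigvee_{i<j\le q}(y_{ij}\wedge u_i\wedge u_j)$, so that $c(P)\le4$. The number of solutions is

$$
Z=\sum_{t=0}^q\binom qt\left(2^{\binom q2}-2^{\binom q2-\binom t2}\right).
$$

If $e$ sets the variables $y_{ij}$ to the adjacency matrix of a graph with $I$ independent sets, then $P(e)=(2^q-I)/Z$. Computing $I$ is #P-hard (Valiant, 1979). Exact marginalization is therefore #P-hard already for this one sequence of distributions.

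### 3.3 Learning from Samples

Samples cannot distinguish independence from very weak dependence, so they do not identify the blocks. We now compute $P(x)$ without finding any blocks. Fix $x$ with $P(x)>0$, write $f(S)=\ln P(x_S)$, and let $\mathcal S$ be the family of all sets of at most $K$ variables.

**Lemma 7** *There are numbers $(a_S)_{S\in\mathcal S}$, depending on $x$, such that $\sum_S a_S=1$, $\sum_S|a_S|\le 2n+1$ and*

$$
\sum_{S\in\mathcal S}a_S\,f(S\cup Y)=\ln P(x)\qquad\text{for every }Y\subseteq N.\tag{2}
$$

**Proof** Fix $Y$. For a set $R$ detached in $x_C$, let $g(C,R)=f(C\cup R\cup Y)-f(C\cup Y)$. By Lemma 1, adding variables outside $R$ to $C$ does not change $g(C,R)$.

Let $(x_C,R)$ be a state, and let $x_T$ be the advance given by Lemma 4, with children $(x_{C_i},R_i)$. The sets $R_i\setminus Y$ are detached in $x_{T\cup Y}$, so

$$
\begin{aligned}
g(C,R)=g(T\setminus R,R)&=f(T\cup Y)-f((T\setminus R)\cup Y)+\sum_i g(T,R_i)\\
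&=f(T\cup Y)-f((T\setminus R)\cup Y)+\sum_i g(C_i,R_i).
\end{aligned}
$$

Start from $\ln P(x)=f(Y)+\sum_R g(\emptyset,R)$, where $R$ ranges over the blocks of the empty context, and expand recursively. The sets $T\cap R$ are nonempty and pairwise disjoint, so there are at most $n$ steps. Each step adds one term with coefficient $+1$ and one with coefficient $-1$. None of the choices depends on $Y$. ■

We do not know the coefficients $a_S$, but any coefficients with the same invariance will do. Suppose that $\sum_S b_S=1$ and that a number $V$ satisfies

$$
\Big|\sum_{S\in\mathcal S}b_S\,f(S\cup Y)-V\Big|\le\gamma\qquad\text{for every }Y\in\mathcal S.
$$

By (2), the double sum $\sum_{S,Y}b_Sa_Yf(S\cup Y)$ equals $\ln P(x)$. Summing over $S$ first instead gives

$$
|V-\ln P(x)|\le(2n+1)\gamma.\tag{3}
$$

In particular, with exact marginals and $\gamma=0$, the value $\ln P(x)$ is determined by a system of linear equations.

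Now let $0<\varepsilon\le1$, and set $\nu=(rn+1)^{2K}$, $\theta=\varepsilon/(2\nu)$, $B=2n+1$ and $\eta=\varepsilon/(2B^2)$. Draw $O(\theta^{-1}\eta^{-2}\log(\nu/\delta))$ samples. By Chernoff bounds, the following holds with probability at least $1-\delta$ for all partial assignments of size at most $2K$. Those of probability at least $\theta/2$ are estimated within a factor $e^{\pm\eta/2}$, and the others have empirical frequency below $\theta$.

Given $x$, output $E(x)=0$ if some restriction of $x$ of size at most $2K$ has frequency below $\theta$. Each such restriction has probability below $2\theta$, so these $x$ have total probability at most $\varepsilon$. Otherwise, the logarithms of the frequencies give rational numbers $\hat f$ within $\eta$ of $f$. Find $(b,V)$ satisfying the linear program

$$
\sum_S b_S=1,\qquad \sum_S|b_S|\le B,\qquad\Big|\sum_S b_S\,\hat f(S\cup Y)-V\Big|\le B\eta\quad(Y\in\mathcal S).
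$$

Output $E(x)=e^V$, or $0$ if the program is infeasible. If $P(x)>0$, then $(a,\ln P(x))$ is feasible, and every feasible solution satisfies (3) with $\gamma=2B\eta$. We have proved the following.

**Theorem 8** *Let $c(P)\le k$. From $(rn)^{O(k)}\varepsilon^{-3}\log(2/\delta)$ samples one can construct a function $E$, computable in time polynomial in this bound, such that with probability at least $1-\delta$,*

$$
\Pr_{x\sim P}\big[e^{-\varepsilon}P(x)\le E(x)\le e^{\varepsilon}P(x)\big]\ge1-\varepsilon .
$$

*If $P$ is positive, then in addition $\sum_x|E(x)-P(x)|\le3\varepsilon$.*

The same double sum shows that independence can be checked on small sets. Chechetka and Guestrin (2007) prove a statement of this kind for junction trees.

**Lemma 9** *Let $P$ be positive with $c(P)\le k$, and let $A$ and $B$ partition the variables not assigned by $\sigma$. If $Z\cap A$ and $Z\cap B$ are independent given $\sigma$ whenever $|Z|\le2K$, then so are $A$ and $B$.*

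**Proof** For $x\supseteq\sigma$, let $h_x(Z)=\ln P(x_Z\mid\sigma)$. Applying (2) to $Y\cup\operatorname{dom}\sigma$ gives $\ln P(x\mid\sigma)=\sum_S a_Sh_x(S\cup Y)$. For $Y\subseteq A$ with $|Y|\le K$, the assumption splits this into

$$
\ln P(x\mid\sigma)=\sum_S a_Sh_x((S\cap A)\cup Y)+\sum_S a_Sh_x(S\cap B).
$$

Thus the first sum does not depend on $Y$. Call the two sums $\alpha(x)$ and $\beta(x)$. Suppose that $x'\supseteq\sigma$ agrees with $x$ on $A$ and has coefficients $a'$. Then $\sum_{S,S'}a_Sa'_{S'}h_x((S\cup S')\cap A)$ equals both $\alpha(x)$ and $\alpha(x')$. Hence $\alpha$ depends only on $x_A$, and by symmetry $\beta$ depends only on $x_B$. ■

For positive $P$, join two variables if they share a block in the marginal of $P(\cdot\mid\sigma)$ on some set of at most $2K$ variables. By Lemma 9, the components of this graph are the blocks of $\sigma$. Algorithm 1 can then be run from the exact marginals on at most $9k+3$ variables alone.

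## 4. The Need to Retreat

We now compare $c(P)$ with $m(P)$. In the lower bounds, the robber decides each value when it is first read. This is legitimate against a fixed strategy as long as his answers together form a context. Without retreats, a variable that has been read never returns to the territory.

### 4.1 General Distributions

Let $n\ge4$, and let $P$ be uniform on the $n$ unit vectors of $\{0,1\}^n$. A cop on the variable with value 1 makes all blocks singletons, so $c(P)\le2$. Suppose that some $P'$ with $m(P')\le n/4$ is at total variation distance less than $1/8$ from $P$.

In the game on $P'$, the robber answers $0$ and stays in a block of more than $n/2$ variables for as long as there is one. Up to and including the landing that ends this, at most $(n+1)/2$ variables are read. They are all zero with $P$-probability at least $3/8$, so the answers form a context of $P'$. Since the cops win, there is a set $C$ with $|C|\le n/4$ such that every block of the all-zero context on $C$ has at most $n/2$ variables.

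Group these blocks into sets $A$ and $B$ of at least $n/4$ variables each. Let $q_{ab}$ be the $P'$-probability that $C$ is all zero and that the maxima over $A$ and $B$ are $a$ and $b$. Independence gives $q_{10}q_{01}=q_{00}q_{11}$. But closeness to $P$ gives $q_{10},q_{01}>1/8$ and $q_{00},q_{11}<1/8$, a contradiction.

**Theorem 10** *For every $n\ge4$, there is a distribution on $n$ binary variables with $c(P)\le2$ whose total variation distance from every $P'$ with $m(P')\le n/4$ is at least $1/8$.*

### 4.2 A Lower Bound for Positive Distributions

The previous example depends on zero probabilities. To avoid them, we build small separators that always exist but have to be located by binary search.

Fix $p\ge1$ and let $L=2^p$. A *cable* of height $h$ contains $2^h$ *wires*, each a sequence of variables with values $\pm1$. A cable of height 0 is a single variable. A cable of height $h\ge1$ has *sections* $0,\dots,L+1$, each consisting of two cables of height $h-1$ side by side. It also has its own *switches* $y_1,\dots,y_L\in\{0,1\}$, and we set $y_0=1$ and $y_{L+1}=0$. For $0\le i\le L$, *gate* $i$ joins the last variable $u$ of each wire of section $i$ to the first variable $v$ of the corresponding wire of section $i+1$. Each joined pair contributes the term

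$$
(1-y_i+y_{i+1})\,uv .
$$

The gate is *closed* if $(y_i,y_{i+1})=(1,0)$, that is, if its terms vanish. Every assignment closes at least one of the gates $0,\dots,L$.

Take one cable of height $p$, the *top* cable, and let $P_p$ be proportional to the exponential of the sum of all terms at all heights. This distribution is positive and has $n\le(5L)^p=2^{O(p^2)}$ variables.

**Lemma 11** *We have $c(P_p)\le16$.*

**Proof** The cops first read $x$ and choose a closed gate in each cable of positive height. Its switches, at most two, form the *lock* of the cable. Occupying the lock splits the rest of the cable into a left and a right half with no surviving term between them. The lock of a cable of height 0 is its variable, and its halves are empty.

A *joint* of height $h$ is the right half of a cable of height $h$ together with the left half of the next such cable on the same wires. Its *guards* are the two locks and the switches of the gate between the two cables. A single half also counts as a joint if there is a closed gate or no gate at its outer end. Its guards are its lock and the switches of that gate, if any. A joint has at most six guards and is detached when they are occupied. Occupying the lock of the top cable confines the robber to a joint of height $p$.

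Suppose that he is in a guarded joint of height $h\ge1$. Its sections form a row. Five cops cut the row at section $j$ by occupying the locks of its two cables and the switch $y_j$, if it exists. The cops sweep along the row, keeping at most two cuts at a time. Eventually the robber is between two consecutive cuts, or between a cut and an end of the row. This region consists of two joints of height $h-1$ whose guards are occupied. The cops keep the guards of the robber's joint, release the others and continue. They use at most $6+10$ cops, and joints of height 0 are empty. ■

The lower bound follows the pebbling argument for binary trees (Paterson and Hewitt, 1970).

**Lemma 12** *We have $m(P_p)\ge p+1$.*

**Proof** Suppose that $p$ cops win without retreating. The robber answers arbitrarily on wires. For the switches of each cable, he keeps indices $a<b$, initially $0$ and $L+1$. He answers 1 at indices up to $a$ and 0 at indices from $b$ on. When a switch between them is read, he moves $a$ or $b$ to it so as to keep the longer interval. After at most $p$ switches of a cable have been read, we still have $b-a\ge2$, so the values read close none of its gates.

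Call a variable *cleared* if it is unoccupied and outside the territory. Initially all variables form one block. Since $L>p$, the robber can keep a switch of the top cable in his territory up to and including the first time that such a switch is cleared. He does so, and since the cops win, that time comes.

A *bundle* of height $h$ is the union of all cables of height $h$ that lie on the same $2^h$ wires of the top cable. A bundle of positive height contains two disjoint bundles of height $h-1$, its children. The *controllers* of a bundle $\beta$ of height $h$ are the switches of the cables of height at least $\max(h,1)$ on its wires. Let $t(\beta)$ be the first time that a controller of $\beta$ is cleared. For a child $\gamma$ of $\beta$, we have $t(\gamma)\le t(\beta)$.

Before time $t(\beta)$, every controller that has been read is still occupied. Hence at most $p$ controllers are read up to and including time $t(\beta)$, and their values close no gate. This implies the following.

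> (∗) Let $\gamma$ be a child of $\beta$, or let $\gamma=\beta$ have height 0. If $\gamma$ holds no cop at a time $t\le t(\beta)$, then $\gamma$ and all its unoccupied controllers are in the territory.

Indeed, write $\ln P_p(\cdot\mid x_C)$ as a multilinear polynomial. Variables that share a monomial lie in the same block. No gate on a wire of $\gamma$ is closed by $x_C$, and each product $uv$ comes from only one gate, so nothing cancels. Each wire of $\gamma$ therefore lies in one block with all the unoccupied switches of its gates. These include a top switch in the territory, which proves (∗).

We claim that a bundle $\beta$ of height $h$ holds at least $h+1$ cops at some time up to $t(\beta)$. For $h=0$, apply (∗) at time $t(\beta)$. For $h\ge1$, by induction its children $\gamma_1$ and $\gamma_2$ hold at least $h$ cops at times $t_1\le t_2\le t(\beta)$, respectively. At time $t_2$, some variable of $\gamma_1$ has been read and is outside the territory. By (∗), $\gamma_1$ then holds a cop, which proves the claim. For $h=p$, the claim requires $p+1$ cops, a contradiction. ■

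**Theorem 13** *There are positive distributions on $n$ binary variables, for arbitrarily large $n$, with $c(P)\le16$ and $m(P)=\Omega(\sqrt{\log n})$.*

### 4.3 An Upper Bound for Positive Distributions

Positivity does rule out a polynomial gap. Let $P$ be positive, with $c(P)\le k$ and $2\le k\le n$. In the strategy below, the cops only land. We regard an occupied variable as having a single value, so that it forms a singleton block, and we let $P$ denote the current conditional distribution. By Lemma 1, the conclusion of Lemma 3 survives conditioning and restriction to a detached set. Iterating it gives the following.

> (F) For every $x$, every $Y\subseteq N$ and every $t>0$, there is a set $C$ with $|C|\le2k|Y|/t$ such that each block of $x_C$ contains at most $t$ elements of $Y$.

To see this, keep halving the part of $Y$ in any block that has more than $t$ of its elements. For each $i\ge0$, the halved parts with size in $(2^it,2^{i+1}t]$ are disjoint. Thus there are at most $2|Y|/t$ halvings.

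A *goal* is a property of the partition into blocks that is preserved under refinement. A context *achieves* the goal if its blocks have the property. The first lemma is the standard argument relating certificates to decision trees (Blum and Impagliazzo, 1987).

**Lemma 14** *Suppose that every $x$ extends a context of size at most $s$ that achieves a given goal, and let $M$ be a positive integer. With at most $Ms^2$ landings, the cops either achieve the goal or reach a position with $M$ contexts of size at most $s$ that have disjoint domains and each achieve it.*

**Proof** If the goal is not yet achieved, take a maximal family of such contexts with disjoint domains. If it has fewer than $M$ members, occupy all their variables. Every context of size at most $s$ that achieves the goal assigns one of these variables, so the assumption now holds with $s-1$. Repeat at most $s$ times. ■

Fix contexts $\tau_1,\dots,\tau_M$ of size at most $s$ with disjoint domains, where $s\ge1$. Let $d(u,v)$ count the indices $i$ for which $u$ and $v$ are in different blocks of $\tau_i$, with assigned variables counted as singletons. This is a pseudometric.

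Let $H_\sigma$ be the Markov network of $P(\cdot\mid\sigma)$, and let $H=H_\emptyset$. Two variables are adjacent in $H_\sigma$ when some mixed second difference of $\ln P(\cdot\mid\sigma)$ in these variables is nonzero. By positivity, the components of $H_\sigma$ are the blocks of $\sigma$. Fixing more variables creates no edges. A difference in $u$ depends only on the neighbors of $u$, so fixing variables other than $u$ and its neighbors destroys no edge at $u$.

**Lemma 15** *Every edge $uv$ of $H$ satisfies $d(u,v)\le\lambda$, where $\lambda=34ks$.*

**Proof** Let $I$ be the set of indices $i$ such that $\tau_i$ separates $u$ from $v$ and assigns neither. Then $d(u,v)\le|I|+2$, and we may assume that $I\neq\emptyset$. Take four assignments, differing only at $u$ and $v$, that give a nonzero mixed difference. Apply (F) to each, with $Y=\bigcup_{i\in I}\operatorname{dom}\tau_i$ and $t=|I|/2$. The four resulting sets contain at most $16ks$ variables in total. Let $I'\subseteq I$ consist of the indices whose domains avoid them.

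For $J\subseteq I'$, let $G(J)$ be the mixed difference after the four assignments are overwritten by all $\tau_i$ with $i\in J$. Then $G(\emptyset)\ne0$ and $G(J)=0$ otherwise, so $\sum_J(-1)^{|J|}G(J)\neq0$. On the other hand, splitting each of the four logarithms over its blocks writes $G$ as a sum of functions that each depend on at most $t$ indices. The alternating sum would vanish if $|I'|>t$. Thus $|I|-16ks\le|I|/2$. ■

The next lemma shows that many separators, each valid only for particular values, force a separator for *every* assignment inside one small region.

**Lemma 16** *Let $A$ and $B$ be nonempty sets with $d(A,B)\ge\Delta>0$. Put $U=N\setminus(A\cup B)$ and $s'=16ksM/\Delta$, and suppose that $\Delta\ge40s'$. Then $N$ has a partition into $A'\supseteq A$, $W$ and $B'\supseteq B$ such that $|W|\le80s'|U|/\Delta$ and the following holds. For every $x$, there is $C\subseteq W$ with $|C|\le s'$ such that no block of $x_C$ meets both $A'$ and $B'$.*

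**Proof** Let $\ell(v)=d(A,v)$ and $w=20s'$. Since $\Delta\le M$, we have $4\lambda\le8.5s'$. There are at least $\Delta/(2w)$ disjoint intervals $(a,a+w]$ inside $(0,\Delta)$. By averaging, one of the sets $W=\{v:a<\ell(v)\le a+w\}$ contains at most a fraction $4w/\Delta$ of $U$ and at most this fraction of $\bigcup_i\operatorname{dom}\tau_i$. Note that $W\subseteq U$. Let $A'=\{v:\ell(v)\le a\}$ and $B'=\{v:\ell(v)>a+w\}$.

Given $x$, apply (F) with $Y=W\cap\bigcup_i\operatorname{dom}\tau_i$ and $t=w/2$. This gives a set $C_0$ with $|C_0|\le s'$. Let $C=C_0\cap W$, and suppose that $H_{x_C}$ has a path from $A'$ to $B'$.

By Lemma 15, it has a subpath on which $a+\lambda<\ell\le a+w-\lambda$ and whose ends are at $d$-distance at least $w-4\lambda$. All $H$-neighbors of this subpath lie in $W$. It therefore survives in $H_{x_{C_0}}$ and lies in one block $D$ of $x_{C_0}$.

At least $w-4\lambda-s'>w/2$ of the contexts $\tau_i$ separate its ends and avoid $C_0$. Each of them assigns a variable that is on the subpath or adjacent to it in $H_{x_{C_0}}$. Otherwise, the subpath would survive in $H_{x_{C_0}\cup\tau_i}$, which is a subgraph of $H_{\tau_i}$. These variables are distinct and lie in $D\cap Y$, contradicting $|D\cap Y|\le w/2$. ■

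We now describe a phase that shrinks the territory by a factor $5/6$. Let $N$ be the territory at the start of the phase, with $|N|\ge2$. The symbol $n$ still denotes the original number of variables, and logarithms are binary.

First apply Lemma 14 with $s=k$ and the goal that all blocks have at most $|N|/2$ variables. Its assumption holds by Lemma 3. Use $M=\lceil640s_1\log n\rceil$, where $s_1=256k^2\log n$. If the goal is achieved, the phase ends. Otherwise we obtain $M$ contexts for which the average $d$-distance from any variable is at least $M/2$. As all distances are at most $M$, a ball of radius $M/4$ contains at most $2|N|/3$ variables.

We find two distant sets by region growing (Leighton and Rao, 1999). Let $\Delta=M/(16\log n)$. Grow a ball around any remaining variable in steps of $\Delta$, until the next step would multiply its number of remaining variables by at most $6/5$. Keep this ball, delete the next larger one, and repeat.

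The kept balls have radius at most $4\Delta\log n=M/4$, are more than $\Delta$ apart, and cover at least $5|N|/6$ variables. They can therefore be grouped into sets $A$ and $B$ of at least $|N|/6$ variables each. It remains to separate $A$ from $B$. Lemma 16 gives supersets of them that, for every $x$, are separated by a restriction of $x$ of size at most $s_1$.

Let $g=2^{\sqrt{\log n\log k}}$. Suppose that the current pair of sets can be separated in this way with size at most $s$. Apply Lemma 14 to this goal with $M=\lceil1280ksg\rceil$. Either the cops separate the pair, or they obtain $M$ contexts for which the pair is at distance $\Delta=M$. In the second case, Lemma 16 enlarges the pair. It replaces $s$ by $16ks$ and divides the number of variables outside the pair by at least $g$.

After at most $1+\log n/\log g$ rounds, $W$ is empty, which means that the pair is separated. Throughout,

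$$
s\le s_1(16k)^{1+\log n/\log g}=2^{O(\sqrt{\log n\log k})}.
$$

The phase thus uses $2^{O(\sqrt{\log n\log k})}$ cops. After $O(\log n)$ phases the territory is a single variable, and one more cop catches the robber.

**Theorem 17** *If $P$ is positive and $c(P)\le k$, where $2\le k\le n$, then $m(P)\le2^{O(\sqrt{\log n\log k})}$.*

## 5. Discussion

Once the cops read values, the theorem of Seymour and Thomas fails, but polynomial-time learning survives. It is enough that each assignment has small separators of its own. An exponent linear in $k$ cannot be avoided in Theorem 6: the class contains the one-hot encodings of all distributions on $k-1$ variables with $\lfloor n/(k-1)\rfloor$ values each, and these have $\Omega(n^{k-1})$ free parameters for fixed $k\ge2$. The algorithms are theoretical, and we have not implemented them.

Two questions remain open. Theorem 8 learns an evaluator from samples and, when $P$ has zeros, gives no guarantee outside the support. We do not know whether a circuit as in Theorem 6 can be learned from samples in polynomial time. For positive distributions with bounded $c(P)$, the largest possible value of $m(P)$ is known only to lie between $\Omega(\sqrt{\log n})$ and $2^{O(\sqrt{\log n})}$.
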